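# Exact duality gap and sharp threshold for the semidefinite relaxation of 0–1 programs with Gaussian equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lemaréchal and Oustry showed that dualizing the Boolean constraints of a 0–1 program is at least as good as dualizing its linear equations. We compute the gain for $n$ variables, $m\sim\alpha n$ Gaussian equations with a planted solution, and bounded deterministic costs whose limit distribution has no atom at 0. Except possibly for one value of $\alpha$, the gap per variable converges to the value of a variational problem in Gaussian space. This limit is strictly below the classical one whenever the latter is positive. We also characterize the critical ratio above which the gap is exactly zero with high probability. When the costs do not favour the planted solution on average, this ratio lies strictly between $0.499$ and the classical value $1/2$.

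**Key-words:** 0–1 programming, Lagrangian duality, SDP relaxation, duality gap, random subspaces, phase transition

## 1 Introduction

Lemaréchal and Oustry [12] compare two duals of the problem

$$\inf b^\top x,\qquad Ax=a\in\mathbb R^m,\qquad x_i^2=x_i,\ i=1,\dots,n.\tag{1}$$

Dualization L relaxes the linear constraints and gives the LP bound. Dualization B relaxes the Boolean ones and gives an SDP bound. They prove that B is never worse than L, and is strictly better under a nondegeneracy assumption [12, Thm. 5.5, Prop. 5.7]. The size of the gain is not estimated there. We have two objectives:

(i) to find the exact asymptotic value of the B-gap, and to show that B removes a positive fraction of any L-gap of order $n$;

(ii) to find the critical number of equations at which the B-gap drops from order $n$ to exactly zero.

Theorem 5.2 does this when $A$ is Gaussian, $m/n\to\alpha\in(0,1)$, and $a=Ap$ for a prescribed 0–1 vector $p$. The costs are deterministic and bounded, with a limit distribution having no atom at 0. One value of $\alpha$ is excluded in (i). The formula for the B-bound also covers right-hand sides such as $a=Ae/2$, where $e=(1,\dots,1)^\top$.

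Section 2 writes both relaxations in the primal space and gives a quantitative form of the result of [12] which needs no randomness. Section 3 introduces the limit problem, and §4 connects it with random subspaces. The main theorem and two examples are in §5.

Work on dualization B has established equivalent formulations [17], [6], and instance-dependent lower estimates of its gap [22]. For Gaussian data, dualization L is well understood: the threshold $1/2$ is in [4], [15], cost-dependent thresholds follow from [1], [20], and optimal values can be computed as in [21]. We include L only for comparison. On the semidefinite side, the ellipsoid fitting threshold [19], [16], [11] concerns a related feasibility question, with $n-m$ of order $\sqrt n$. Statistical physics gives predictions for SDP relaxations of synchronization problems [8]. We know of no published formula for the B-gap or its threshold when $m\sim\alpha n$.

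Several of our tools are borrowed. The splitting of an SDP solution into macroscopic and diffuse parts appears in [8]. Exploring a random matrix by successive conditioning comes from the theory of message passing [2], [18], [13]; see [9] for the Gaussian space which this generates. Applying a Gaussian comparison inequality after such a conditioning is the idea of [3]. The new steps are mainly Lemma 3.3 and Propositions 3.4 and 4.4, which give matching bounds for matrices of unrestricted rank.

## 2 Recalls on dualizations L and B

### 2.1 The relaxations in the primal space

Products and absolute values of vectors are taken coordinatewise, and $D(v)$ is the diagonal matrix with diagonal $v$. The two dual functions are

$$\theta_{\rm L}(u)=\min_{x\in\{0,1\}^n}b^\top x+u^\top(Ax-a),\qquad \theta_{\rm B}(v)=\inf_{Ax=a}b^\top x+v^\top(x^2-x).$$

We assume that $Ax=a$ has a real solution. By LP duality,

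$$\sup\theta_{\rm L}=\inf\{b^\top x: Ax=a,\ x-x^2\in\mathbb R^n_+\}.\tag{2}$$

Let $N$ be the null space of $A$, and $S(N)$ the cone of finite sums $\sum y_j^2$ with $y_j\in N$. It consists of the diagonals of positive semidefinite matrices with range in $N$. It is closed, because the diagonal of such a matrix bounds its norm. The next lemma restates the bidual of [12].

**Lemma 2.1** *We have*

$$\sup\theta_{\rm B}=\inf\{b^\top x: Ax=a,\ x-x^2\in S(N)\},\tag{3}$$

*and the infimum is attained if finite.*

*Proof.* The set of pairs $(x,w)$ with $Ax=a$ and $w\in x^2-x+S(N)$ is closed. It is convex because

$$(1-\lambda)x^2+\lambda x'^2=((1-\lambda)x+\lambda x')^2+\lambda(1-\lambda)(x-x')^2.\tag{4}$$

On this set, $x$ stays bounded when $w$ does. Hence the minimum $\varphi(w)$ of $b^\top x$ for given $w$ is a closed proper convex function. Moreover $\theta_{\rm B}(v)=\inf_w\varphi(w)+v^\top w$. Indeed, if $D(v)\succcurlyeq0$ on $N$, the infimum of $v^\top s$ over $S(N)$ is 0; otherwise both sides are $-\infty$. Thus $\sup\theta_{\rm B}=\varphi^{**}(0)=\varphi(0)$. □

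### 2.2 A deterministic estimate

**Proposition 2.2** *Suppose $N\ne\{0\}$. Let $\bar x$ solve (2), let $\bar u$ maximize $\theta_{\rm L}$, and set $\bar v=|b+A^\top\bar u|$. If $\lambda\ge0$ is the least eigenvalue of the form $D(\bar v)$ restricted to $N$, then*

$$\sup\theta_{\rm B}\ge\sup\theta_{\rm L}+\lambda\sum_{i=1}^n\min\{\bar x_i,1-\bar x_i\}^2 .$$

*Proof.* For $x$ feasible in (3), the vector

$$s:=x-x^2+(x-\bar x)^2=x(e-\bar x)^2+(e-x)\bar x^2$$

lies in $S(N)$, and $s_i\ge\min\{\bar x_i,1-\bar x_i\}^2$. Also $s_i=|x_i-\bar x_i|$ when $\bar x_i\in\{0,1\}$. Complementary slackness therefore gives $b^\top(x-\bar x)=\bar v^\top s\ge\lambda e^\top s$. □

The assumptions of [12, Prop. 5.7] imply that $\bar x$ is fractional and that $\lambda>0$ for some $\bar u$, so that result is contained in this one. Estimates of a similar type, for the gap left by B, are in [22]. An exact answer needs a finer description of $S(N)$.

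## 3 A variational problem in Gaussian space

### 3.1 Admissible triples

Let $\mu$ be a compactly supported probability measure on $\mathbb R$ with $\mu(\{0\})=0$. We work on the probability space generated by independent variables $c,g_1,g_2,\dots$, where $c$ has law $\mu$ and the $g_k$ are standard Gaussian. The norms of $L^2$ and $L^1$ are $\|\cdot\|$ and $\|\cdot\|_1$. Let $\mathcal G\subset L^2$ be the closed linear span of the $g_k$, and $\Pi$ the orthogonal projection onto $\mathcal G$. New independent Gaussian variables may always be adjoined to $\mathcal G$; this does not change $\Pi f$ for an existing $f$.

**Definition 3.1** *Let $\xi,y_1,y_2,\dots\in L^2$ with $|y|^2:=\sum y_j^2\in L^1$, and let $0\le h\in L^1$. The triple $(\xi,y,h)$ is* admissible at level $\alpha\in(0,1)$ *if*

*(a) $\|\Pi f\|^2\ge\alpha\|f\|^2$ for every $f$ in the span of $\xi,y_1,y_2,\dots$;*

*(b) $(\mathbb E\sqrt h)^2\ge\alpha\,\mathbb Eh$.*

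Here $\xi$ will represent a vector of $N$, and $|y|^2+h$ an element of $S(N)$. For $\rho\in[0,1/2]$, set $q_\rho(t)=(\rho+t)(1-\rho-t)$ and

$$\Gamma_{\rm B}(\alpha):=\sup\{-\mathbb E[c\xi]:(\xi,y,h)\text{ admissible at level }\alpha,\ q_\rho(\xi)=|y|^2+h\},\tag{5}$$

$$\Gamma_{\rm L}(\alpha):=\sup\{-\mathbb E[c\xi]:\|\Pi\xi\|^2\ge\alpha\|\xi\|^2,\ q_\rho(\xi)\ge0\}.\tag{6}$$

Clearly $0\le\Gamma_{\rm B}\le\Gamma_{\rm L}$.

A *direction* is an admissible triple with $\xi=|y|^2+h\ne0$. It is a *descent direction* if also $\mathbb E[c\xi]\le0$. With $\sup\emptyset=0$, define

$$\begin{aligned}
\alpha^*&:=\sup\{\alpha:\text{there is a direction at level }\alpha\},\\
\alpha_{\rm B}&:=\sup\{\alpha:\text{there is a descent direction at level }\alpha\},\\
\alpha_{\rm L}&:=\sup\{\|\Pi\xi\|^2/\|\xi\|^2:\ 0\le\xi\ne0,\ \mathbb E[c\xi]\le0\}.
\end{aligned}\tag{7}$$

If $\xi\ge0$, $\Pi\xi\neq0$ and $g=\Pi\xi/\|\Pi\xi\|$, then

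$$\|\Pi\xi\|\le\mathbb E[g_+\xi]\le\|\xi\|/\sqrt2,\tag{8}$$

with equality throughout exactly for multiples of $g_+=\max\{g,0\}$. The three numbers in (7) are thus at most $1/2$.

### 3.2 A subspace and its cone of squares

Fix $\alpha$. Products of orthonormal polynomials in $c$ and of normalized Hermite polynomials in the $g_k$ form an orthonormal basis of $L^2$. Removing the $g_k$ themselves leaves a basis of $\mathcal G^\perp$. We enumerate it as $f_1=1,f_2,\dots$ so that *$f_k$ depends only on $c,g_1,\dots,g_{k-1}$*: at each step, take from a fixed list the first unused element which qualifies. The variables

$$u_k=\sqrt{1-\alpha}\,f_k+\sqrt\alpha\,g_k,\qquad w_k=\sqrt\alpha\,f_k-\sqrt{1-\alpha}\,g_k$$

form another orthonormal basis of $L^2$. Let $\mathcal N$ be the closed span of the $u_k$. Then

$$\|\Pi f\|^2=\alpha\|f\|^2\quad\text{for all }f\in\mathcal N.\tag{9}$$

Let $\mathcal S$ be the $L^1$-closure of the finite sums of squares of elements of $\mathcal N$. Let $\mathcal C$ be the set of nonnegative $h\in L^1$ satisfying (b).

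A *weight* is a variable $\omega>0$ such that $\omega$ and $1/\omega$ are bounded. We call $\mathcal W$ the countable family of weights obtained by clipping a polynomial with rational coefficients to $[1/M,M]$, for an integer $M\ge1$.

**Lemma 3.2** *A variable $h\in L^1$ belongs to $\mathcal C$ if $\mathbb E[(\omega-1)h]\ge0$ for all $\omega\in\mathcal W$ with $\mathbb E[1/\omega]<\alpha$.*

*Proof.* By density of polynomials and dominated convergence, the assumption extends to all weights with $\mathbb E[1/\omega]<\alpha$. Taking $\omega=2/\alpha+t1_{h<0}$ with $t\to\infty$ gives $h\ge0$. Now let $\sigma$ be $\sqrt h$ clipped to $[\varepsilon,1/\varepsilon]$, and take $\omega=(\mathbb E\sigma+\varepsilon)/(\alpha\sigma)$. We obtain

$$\alpha\mathbb Eh\le(\mathbb E\sigma+\varepsilon)\,\mathbb E[h/\sigma]\le(\mathbb E\sqrt h+2\varepsilon)(\mathbb E\sqrt h+\varepsilon\mathbb Eh).$$

Let $\varepsilon\to0$. □

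**Lemma 3.3** *We have $\mathcal C\subset\mathcal S$.*

*Proof.* By Jensen's inequality, conditional expectations preserve $\mathcal C$. Since $\mathcal S$ is a closed cone, it suffices to treat $h\in\mathcal C$ depending on finitely many variables, with $\mathbb Eh=1$. Multiply $\sqrt h$ by a random sign of suitable mean, determined by one further Gaussian variable. This gives $s=s(c,g_1,\dots,g_k)$ with $s^2=h$ and $\mathbb Es=\sqrt\alpha$. The centred variable $s_0=s-\sqrt\alpha$ has variance $1-\alpha$.

Let $J:\mathcal G^\perp\to\mathcal G$ be the isometry $f_j\mapsto g_j$, and let $\mathcal G_l$ be the closed span of $g_{l+1},g_{l+2},\dots$ For $\gamma\in\mathcal G_l$ with $l\ge k$, independence shows that $s_0\gamma$ is orthogonal to $\mathcal G$ and to $f_1,\dots,f_{l+1}$. Hence

$$T\gamma:=J(s_0\gamma)/\sqrt{1-\alpha}$$

maps $\mathcal G_l$ isometrically into $\mathcal G_{l+1}$, and $s_0\gamma+\sqrt\alpha\,T\gamma\in\mathcal N$.

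It follows that the $T^jg_{k+1}$, $j\ge0$, are orthonormal in $\mathcal G_k$. The block sums

$$\gamma_i=\ell^{-1/2}\sum_{j=i\ell}^{i\ell+\ell-1}T^jg_{k+1},\qquad i=1,\dots,r,$$

are therefore independent standard Gaussian variables, independent of $s$, with $\|T\gamma_i-\gamma_i\|^2=2/\ell$. The unit vector $z_i=s_0\gamma_i+\sqrt\alpha\,T\gamma_i\in\mathcal N$ is within $\sqrt{2/\ell}$ of $s\gamma_i$. Consequently

$$\Big\|\frac1r\sum z_i^2-h\Big\|_1\le2\sqrt{2/\ell}+\Big\|\frac1r\sum\gamma_i^2-1\Big\|_1,$$

which tends to 0 as $\ell,r\to\infty$. □

### 3.3 The coupling procedure

Condition (a) is much weaker than membership in $\mathcal N$. A conditional expectation nevertheless takes us from the first to the second, and the variance which it loses lies in $\mathcal C$.

**Proposition 3.4** *Let $(\xi,y,h)$ be admissible at level $\alpha$, with $q(\xi)=|y|^2+h$ for a concave polynomial $q$ of degree at most 2. Then there is $\bar\xi\in\mathcal N$ with $q(\bar\xi)\in\mathcal S$ and $\mathbb E[c\bar\xi]=\mathbb E[c\xi]$.*

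*Proof.* Let $\mathcal Y$ be the closed span of $\xi$ and the $y_j$; (a) holds on $\mathcal Y$. Adjoin new Gaussian variables $g'_1,g'_2,\dots$ to $\mathcal G$. We construct an orthonormal sequence $\tilde g_k\in\mathcal G$, with $\tilde g_k$ orthogonal to $g'_l$ for $l>k$, such that

$$\sqrt{1-\alpha}\,\mathbb E[f\tilde g_k]=\sqrt\alpha\,\mathbb E[f\tilde f_k]\quad\text{for all }f\in\mathcal Y,\tag{10}$$

where $\tilde f_k:=f_k(c,\tilde g_1,\dots,\tilde g_{k-1})$.

Suppose $\tilde g_1,\dots,\tilde g_{k-1}$ are constructed. Then $\tilde f_1,\dots,\tilde f_k$ are orthonormal. They are orthogonal to $\mathcal G$, since each element of $\mathcal G$ is a combination of $\tilde g_1,\dots,\tilde g_{k-1}$ plus an independent centred variable. Bessel's inequality and (a) give

$$\sum_{j\le k}(\mathbb E[f\tilde f_j])^2\le\|f\|^2-\|\Pi f\|^2\le\frac{1-\alpha}\alpha\|\Pi f\|^2 .$$

Let $\Pi_k$ project onto the orthogonal complement of $\tilde g_1,\dots,\tilde g_{k-1}$ in $\mathcal G$. Using (10) for $j<k$, we get

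$$\frac\alpha{1-\alpha}(\mathbb E[f\tilde f_k])^2\le\|\Pi_kf\|^2 .$$

Thus $\Pi_kf\mapsto\sqrt{\alpha/(1-\alpha)}\,\mathbb E[f\tilde f_k]$ is a well-defined linear form of norm at most 1. Represent it by $\gamma$ in the closure of $\Pi_k\mathcal Y$, and set $\tilde g_k=\gamma+\sqrt{1-\|\gamma\|^2}\,g'_k$. This completes the induction.

The family $(c,\tilde g_1,\tilde g_2,\dots)$ is a copy of $(c,g_1,g_2,\dots)$. Let $\mathcal F$ be its $\sigma$-field; from now on, $\mathcal N,\mathcal S,\mathcal C$ refer to this copy. For $f\in\mathcal Y$, write $\bar f=\mathbb E[f|\mathcal F]$ and $f^\circ=f-\bar f$. Equation (10) says that $\bar f$ is orthogonal to the copy of each $w_k$, so $\bar f\in\mathcal N$.

The variable $\Pi\bar f$ is the projection of $f$ onto the span of the $\tilde g_k$. Hence $\Pi f^\circ$ is orthogonal to that span, and so is independent of $\mathcal F$. By (a) and (9),

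$$\|\Pi f^\circ\|^2=\|\Pi f\|^2-\alpha\|\bar f\|^2\ge\alpha\|f^\circ\|^2 .$$

If $f^\circ\ne0$, put $\gamma=\Pi f^\circ/\|\Pi f^\circ\|$. For an $\mathcal F$-measurable weight $\omega$, Cauchy–Schwarz and independence give

$$\alpha\|f^\circ\|^2\le(\mathbb E[\gamma f^\circ])^2\le\mathbb E[1/\omega]\ \mathbb E[\omega(f^\circ)^2].$$

Lemma 3.2 shows that $\operatorname{Var}(f|\mathcal F)\in\mathcal C$.

Finally, let $-\kappa\le0$ be the coefficient of $t^2$ in $q$. Conditioning the identity $q(\xi)=|y|^2+h$ yields

$$q(\bar\xi)=\sum_j\bar y_j^2+\kappa\operatorname{Var}(\xi|\mathcal F)+\sum_j\operatorname{Var}(y_j|\mathcal F)+\mathbb E[h|\mathcal F].$$

The series converge in $L^1$, and all terms lie in $\mathcal S$ by Lemma 3.3. The cost is unchanged because $c$ is $\mathcal F$-measurable. □

### 3.4 Optimal points of L are cut off

The next lemma is the counterpart of [12, Prop. 5.7] in Gaussian space.

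**Lemma 3.5** *Let $q=q_\rho$ or $q(t)=t$, and let $I$ be the interval $\{q\ge0\}$. Suppose $(\xi,y,h)$ is admissible at level $\alpha$, with $q(\xi)=|y|^2+h$ and $\xi\ne0$. Then some $I$-valued $\xi'\in L^2$ satisfies $\mathbb E[c\xi']<\mathbb E[c\xi]$ and $\|\Pi\xi'\|^2>\alpha\|\xi'\|^2$.*

*Proof.* Assume the contrary and set $g=\Pi\xi/\|\Pi\xi\|$. The convex functions $\mathbb E[c(\xi'-\xi)]$ and $\sqrt\alpha\|\xi'\|-\mathbb E[g\xi']$ are never both negative for $I$-valued $\xi'$, and both are nonpositive at $\xi$. By separation in $\mathbb R^2$, some combination of them, with coefficients $t,\lambda\ge0$ not both zero, attains its minimum 0 at $\xi$.

If $\lambda=0$, then $\xi$ is determined by the sign of $c$, so $\Pi\xi=0$, contradicting (a). We may thus take $\lambda=1$, and then $\mathbb E[g\xi]=\sqrt\alpha\|\xi\|$. With $\sigma=\|\xi\|/\sqrt\alpha$, the optimality condition says that $\xi$ is the projection of $\sigma(g-tc)$ onto $I$. Let $F$ be the event that $\xi$ is interior to $I$. Gaussian integration by parts gives $\sigma\mathbb P(F)=\mathbb E[g\xi]=\sigma\alpha$, so $\mathbb P(F)=\alpha$.

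The variables $y_j$ and $h$ vanish outside $F$. Therefore $(\mathbb E\sqrt h)^2\le\alpha\mathbb Eh$, and (b) forces $h$ to be a multiple of $1_F$.

The quadratic form $\|\Pi f\|^2-\alpha\|f\|^2$ is nonnegative on the span of $\xi$ and $y_j$, and vanishes at $\xi$. Its polar form thus vanishes at $(\xi,y_j)$, which means $\mathbb E[gy_j]=\mathbb E[\xi y_j]/\sigma$. Write $y_j=\bar y+y^\circ$ with $\bar y=\mathbb E[y_j|c,g]$; both terms vanish outside $F$. Choose a unit vector $g'\in\mathcal G$ orthogonal to $g$, with $\Pi y_j$ in the span of $g,g'$. Then

$$\|\Pi y_j\|^2=\frac{(\mathbb E[\xi\bar y])^2}{\sigma^2}+(\mathbb E[1_Fg'y^\circ])^2\le\alpha\|\bar y\|^2+\alpha\|y^\circ\|^2 .$$

By (a), equality holds. So $\bar y$ is a multiple of $\xi$, and $y^\circ$ is a multiple of $1_Fg'$.

Conditioning $q(\xi)=|y|^2+h$ on $(c,g)$ now gives $q(\xi)=\kappa_1\xi^2+\kappa_2$ on $F$, with constants $\kappa_1,\kappa_2\ge0$. Since $\xi$ has a density on $F$, this is an identity of polynomials. Neither choice of $q$ has this form. □

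## 4 Random subspaces

In this section, $N\subset\mathbb R^n$ is uniformly distributed among subspaces of codimension $m$, with $m/n\to\alpha\in(0,1)$. The deterministic vectors $c^n\in\mathbb R^n$ have uniformly bounded entries, whose empirical distribution tends weakly to $\mu$. We write "w.h.p." for "with probability tending to 1".

On $\mathbb R^n$ we use $\langle y,z\rangle=y^\top z/n$, its norm $\|\cdot\|$, and $\|y\|_1=\sum|y_i|/n$. The distance in the usual maximum norm is $\operatorname{dist}_\infty$.

A *test function* is a continuous function $\varphi(c,g_1,\dots,g_k)$ of polynomial growth. Given independent standard Gaussian vectors $g_1^n,g_2^n,\dots$, we obtain $\varphi^n\in\mathbb R^n$ by applying $\varphi$ coordinatewise to $(c^n,g^n_1,\dots,g^n_k)$. By Chebyshev's inequality,

$$\langle e,\varphi^n\rangle\to\mathbb E\varphi\quad\text{in probability.}\tag{11}$$

We use three known results.

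- **Gordon [7].** Let $G$ be an $l\times n$ standard Gaussian matrix, $\gamma$ a standard Gaussian vector, and $T$ a closed subset of $\{y:y^\top y=1\}$. If $\mathbb E\max_{y\in T}\gamma^\top y\le(1-\varepsilon)\sqrt l$ with $\varepsilon>0$ fixed, then $\mathbb P(T\cap\ker G\neq\emptyset)\to0$ as $l\to\infty$, uniformly in $n$ and $T$.
- **Kashin [10].** There is $K=K(\alpha)$ such that w.h.p. $\|y\|\le K\|y\|_1$ for all $y\in N\cup N^\perp$.
- **El Karoui [5, Thm. 2.1, for the kernel $t^2$].** Let $Z$ be an $n\times l$ standard Gaussian matrix, with $l/n$ tending to a positive finite limit. The entrywise square of $ZZ^\top/l$ differs from $\mathrm I+ee^\top/l$ by a matrix whose operator norm tends to 0 in probability.

### 4.1 Exploring the subspace

**Lemma 4.1** *One can construct, jointly with $N$, independent standard Gaussian vectors $g_k^n$ and orthonormal vectors $\hat u_k\in N$, $\hat w_k\in N^\perp$, for $k<\min\{m,n-m\}$, such that for each fixed $k$:*

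*(i) $\|\hat u_k-u_k^n\|$ and $\|\hat w_k-w_k^n\|$ tend to 0 in probability;*

*(ii) if $\omega\in\mathcal W$ depends only on $c,g_1,\dots,g_k$ and $\mathbb E[1/\omega]<\alpha$, then w.h.p. $\langle\omega^n-e,y^2\rangle\ge0$ for all $y\in N$ orthogonal to $\hat u_1,\dots,\hat u_k$.*

*Proof.* Let $E_k$ be the orthogonal complement of $\{\hat u_j,\hat w_j:j\le k\}$, and $N_k=N\cap E_k$. We maintain the following property: given the first $k$ steps, $N_k$ is uniform among subspaces of codimension $m-k$ in $E_k$.

At step $k$, let $\hat f$ be the normalized projection of $f_k^n$ onto $E_{k-1}$. If this projection is zero, choose any unit vector of $E_{k-1}$ as a function of the past. Write

$$\hat f=\sqrt{1-\beta}\,\hat u_k+\sqrt\beta\,\hat w_k,\qquad \hat g:=\sqrt\beta\,\hat u_k-\sqrt{1-\beta}\,\hat w_k,$$

with unit vectors $\hat u_k\in N_{k-1}$ and $\hat w_k\in E_{k-1}\cap N^\perp$. The variable $\beta$ has a beta law with parameters $(m-k+1)/2$ and $(n-m-k+1)/2$, so it tends to $\alpha$.

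By invariance under the orthogonal maps of $E_{k-1}$ fixing $\hat f$, the vector $\hat g$ is uniform on the unit sphere of $E_{k-1}\cap\hat f^\perp$. Using the maps which also fix $\hat g$, we see that $N_k$ is uniform given $(\beta,\hat g)$.

Give $\hat g$ an independent $\chi$-distributed Euclidean length, and add an independent Gaussian component in the $2k-1$ missing dimensions. This produces a standard Gaussian vector $g_k^n$, independent of the past, with $\|g_k^n-\hat g\|\to0$. Since $f_k$ has norm 1 and is orthogonal to $u_j,w_j$ for $j<k$, induction and (11) give $\|f_k^n-\hat f\|\to0$. Solving for $\hat u_k,\hat w_k$ proves (i).

For (ii), condition on the first $k$ steps. Then $\omega^n$ is fixed, and $N_k$ has the law of $E_k\cap\ker G$ for an independent Gaussian matrix $G$ with $m-k$ rows. Let $T=\{y:y^\top y=1,\ \sum\omega_i^ny_i^2\le1\}$. If $T$ is nonempty, Cauchy–Schwarz gives

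$$\mathbb E_\gamma\max_{y\in T}\gamma^\top y\le\Big(\sum_i1/\omega^n_i\Big)^{1/2}=\big(n\,\mathbb E[1/\omega]+o(n)\big)^{1/2}.$$

By Gordon's theorem, $N_k$ misses $T$ w.h.p. □

### 4.2 Removing small errors

The constraints in (3) must hold exactly. The first correction below is the Kashin representation of [14]. The second uses the entrywise square of a projector, as in [19].

**Lemma 4.2** *There is $K=K(\alpha)$ such that w.h.p., for all $z,s\in\mathbb R^n$ and $\eta>0$:*

*(i) $\operatorname{dist}_\infty(z,N)\le K\min_{y\in N}\|z-y\|$;*

*(ii) if $\operatorname{dist}_\infty(s,S(N))\le\eta/K$, then $s+\eta e\in S(N)$.*

*Proof.* We have $\operatorname{dist}_\infty(z,N)=\max\{\langle z,w\rangle:w\in N^\perp,\ \|w\|_1\le1\}$, so Kashin's theorem gives (i).

Let $P$ be the orthogonal projector onto $N$, and $H=(P_{ij}^2)$. The columns of $H$ lie in $S(N)$, and $He$ is the diagonal of $P$. Write $P=Z(Z^\top Z)^{-1}Z^\top$ with $Z$ an $n\times(n-m)$ Gaussian matrix. By the standard bound on its norm, w.h.p. $Z^\top Z\preccurlyeq4n\mathrm I$, and so $P\succcurlyeq ZZ^\top/(4n)$. The Schur product theorem and El Karoui's theorem give $H\succcurlyeq\kappa\mathrm I$ w.h.p., for a constant $\kappa>0$.

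Each $P_{ii}$ has a beta law with mean $1-m/n$. The off-diagonal part of row $i$ has Euclidean length at most 1 and a uniform direction. Thus $\sum_{j\ne i}P_{ij}^4$ is stochastically bounded by $\sum\gamma_j^4/(\sum\gamma_j^2)^2$, with $\gamma$ standard Gaussian in $\mathbb R^{n-1}$. Fourth-moment bounds give failure probabilities $O(n^{-2})$ for each row. Hence $\|He-(1-\alpha)e\|_\infty\to0$ in probability, and w.h.p. $\sum_{j\ne i}P_{ij}^4\le4/n$ for all $i$. It follows that, for all $v$,

$$P_{ii}^2|v_i|\le\|Hv\|_\infty+2\|v\|\le(1+2/\kappa)\|Hv\|_\infty .$$

So $H^{-1}$ is bounded in the maximum norm. If $K$ is large and $\|s'-e\|_\infty\le1/K$, we obtain $\|(1-\alpha)H^{-1}s'-e\|_\infty\le1$. Then $H^{-1}s'\ge0$, so $s'\in S(N)$. Since $S(N)$ is a convex cone, (ii) follows. □

**Lemma 4.3** *Let $\varphi$ be a test function and $\delta>0$.*

*(i) If $\varphi$ is at $L^2$-distance less than $\delta$ from $\mathcal N$, then w.h.p. $\operatorname{dist}_\infty(\varphi^n,N)\le K\delta$.*

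*(ii) If $0\le\varphi\le M$ and $\varphi$ is at $L^1$-distance less than $\delta^2$ from $\mathcal S$, then w.h.p. $\operatorname{dist}_\infty(\varphi^n,S(N))\le2K\delta\sqrt M+K^2\delta^2$.*

*Proof.* Approximate elements of $\mathcal N$ by finite combinations of the $u_k$, and replace $u_k$ by $\hat u_k$. Then (i) follows from (11) and Lemmas 4.1(i) and 4.2(i).

In case (ii), the same replacement gives w.h.p. $y_1,\dots,y_r\in N$ with $\|\varphi^n-\sum y_j^2\|_1<\delta^2$. Rescale row $i$ of the matrix $[y_1\cdots y_r]$ to Euclidean length $\sqrt{\varphi^n_i}$, choosing any direction for a zero row. Since $(\sqrt s-\sqrt t)^2\le|s-t|$, the new columns $z_j$ satisfy $\sum\|z_j-y_j\|^2\le\delta^2$.

Choose $z'_j\in N$ with $\|z'_j-z_j\|_\infty\le K\|z_j-y_j\|$. Each row moves by at most $K\delta$, so $\sum z_j'^2$ is within the stated distance of $\varphi^n$. □

### 4.3 Passing to the limit

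Let $\mathcal A$ be the algebra generated by the polynomials and $\mathcal W$. It is spanned by countably many test functions. Call a realization, along a subsequence of dimensions, *regular* if:

- the limits in (11), for $\varphi\in\mathcal A$, and in Lemma 4.1(i) hold as ordinary limits;
- each assertion of Lemma 4.1(ii) holds for $n$ large enough.

There are countably many conditions. Hence every subsequence has a further subsequence along which they all hold almost surely. In particular, *events whose probabilities do not tend to 0 occur all along some regular realization*.

Along a regular realization, write $z^n\rightharpoonup z$ if $\langle z^n,\varphi^n\rangle\to\mathbb E[z\varphi]$ for all $\varphi\in\mathcal A$. By diagonal extraction and the Riesz theorem, a sequence with $\|z^n\|$ bounded has a subsequence with such a limit $z\in L^2$. Testing against $\mathcal W$ shows that coordinatewise bounds pass to the limit.

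**Proposition 4.4** *Let $\kappa\in\{0,1\}$. Along a regular realization, let $\xi^n\in N$ and $s^n\in\kappa(\xi^n)^2+S(N)$ be bounded in $\|\cdot\|$, with $\xi^n\rightharpoonup\xi$ and $s^n\rightharpoonup s$. Then $s=\kappa\xi^2+|y|^2+h$ for some triple $(\xi,y,h)$ admissible at level $\alpha$.*

*Proof.* Since $\xi^n$ is orthogonal to each $\hat w_k$, we have $\xi\in\mathcal N$. Write $s^n=\sum_{j\ge0}(z^n_j)^2$ with $z_j^n\in N$ and $z_0^n=\kappa\xi^n$. The bilinear forms

$$X_n(f,f')=\sum_j\langle z_j^n,f\rangle\langle z^n_j,f'\rangle$$

are positive semidefinite, with bounded traces $\|s^n\|_1$. Along a subsequence, $X_n(\varphi^n,\psi^n)$ converges for all $\varphi,\psi\in\mathcal A$. The limit extends to a bounded form $X$ on $L^2$, with $X(\varphi,\varphi)\ge\kappa(\mathbb E[\xi\varphi])^2$.

Lemma 4.1(i) gives $X(w_k,w_k)=0$ and $\sum_k X(u_k,u_k)<\infty$. By the spectral theorem,

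$$X=\sum_{j\ge0}y_j\otimes y_j,\qquad y_0=\kappa\xi,\quad y_j\in\mathcal N,\quad\sum\|y_j\|^2<\infty .$$

Condition (a) follows from (9). It remains to prove that $h:=s-\sum_{j\ge0}y_j^2$ lies in $\mathcal C$.

Take $\omega\in\mathcal W$ with $\mathbb E[1/\omega]<\alpha$, set $v=\omega-1$, and fix $k$ large. Apply Lemma 4.1(ii) to $z_j^n-\sum_{i\le k}\langle z_j^n,\hat u_i\rangle\hat u_i$ and sum over $j$:

$$\langle v^n,s^n\rangle\ge2\sum_{i\le k}X_n(\hat u_i,v^n\hat u_i)-\sum_{i,l\le k}\langle v^n\hat u_i,\hat u_l\rangle X_n(\hat u_i,\hat u_l).$$

Let $n\to\infty$. With $R_k$ the projection onto the span of $u_1,\dots,u_k$, we get

$$\mathbb E[vs]\ge\sum_{j\ge0}\Big(2\mathbb E[v\,y_jR_ky_j]-\mathbb E[v(R_ky_j)^2]\Big).$$

The $j$th term is bounded in absolute value by $3\|v\|_\infty\|y_j\|^2$, and tends to $\mathbb E[vy_j^2]$ as $k\to\infty$. Therefore $\mathbb E[vh]\ge0$, and Lemma 3.2 applies. □

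## 5 Application to random 0–1 programs

We make the following assumptions on (1).

**(H1)** The entries of $A$ are independent standard Gaussian, and $m/n\to\alpha\in(0,1)$.

**(H2)** We have $a=Ap$, where $p\in\{\rho,1-\rho\}^n$ is deterministic and $\rho\in[0,1/2]$ is fixed.

**(H3)** The vector $b$ is deterministic. Set $c_i^n=b_i$ if $p_i=\rho$, and $c_i^n=-b_i$ otherwise. These numbers are uniformly bounded, and their empirical distribution tends weakly to $\mu$, with $\mu(\{0\})=0$.

Define

$$G_{\rm B}=b^\top p-\sup\theta_{\rm B},\qquad G_{\rm L}=b^\top p-\sup\theta_{\rm L}.$$

For $\rho=0$, the point $p$ is almost surely the only feasible point of (1), so these are the two duality gaps. For $\rho>0$, problem (1) is almost surely infeasible, and these numbers measure the two bounds from a common reference value.

Replace $x_i$ by $1-x_i$ whenever $p_i\ne\rho$. This changes the signs of some columns of $A$, which affects neither the law of $A$ nor $S(N)$. Setting $\xi=x-\rho e$ in (3), we obtain

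$$G_{\rm B}/n=\max\{-\langle c^n,\xi\rangle:\xi\in N,\ q_\rho(\xi)\in S(N)\}.\tag{12}$$

The same formula with $\mathbb R^n_+$ in place of $S(N)$ gives $G_{\rm L}/n$.

### 5.1 A Slater condition

**Lemma 5.1** *Suppose $\rho>0$, or $\rho=0$ and $\alpha<\alpha^*$. There is $\eta_0>0$ such that w.h.p. some $\zeta\in N$ satisfies $q_\rho(\zeta)-\eta_0e\in S(N)$. If $\rho=0$ and $\alpha<\alpha_{\rm B}$, then also $G_{\rm B}/n$ exceeds a positive constant w.h.p.*

*Proof.* For $\rho>0$, take $\zeta=0$ and $\eta_0=\rho(1-\rho)$. For $\rho=0$, take a direction $(\xi,y,h)$ at a level above $\alpha$. If $\alpha<\alpha_{\rm B}$, take a descent direction.

[*Strict descent*] In the latter case we first make the cost negative. Since $c\ne0$ a.s., $\xi\neq0$ and $\mathbb E[c\xi]\le0$, we have $\mathbb E[c_-\xi]>0$. Let $B$ be an event of probability $\varepsilon$ determined by a new Gaussian variable, and multiply the triple by the indicator $\chi=1-1_B1_{c>0}$. The identity $\xi=|y|^2+h$ is preserved, and the cost is now at most $-\varepsilon\mathbb E[c_-\xi]$. Testing against $\Pi f$ gives $\|\Pi(\chi f)\|\ge\|\Pi f\|-\varepsilon\|f\|$. Also $\mathbb E\sqrt{\chi h}\ge(1-\varepsilon)\mathbb E\sqrt h$. The level therefore stays above $\alpha$ for small $\varepsilon$.

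[*A margin*] For a new small $\varepsilon>0$, put $Uf=f+\varepsilon\mathbb Ef$ and $\beta_j=\varepsilon\mathbb Ey_j$. Define

$$y'_j=Uy_j,\qquad\xi'=U\Big(\xi+2\sum\beta_jy_j\Big).$$

Expanding gives $\xi'-\eta=|y'|^2+h$, with $\eta=\varepsilon\mathbb E\xi+\sum\beta_j^2>0$. We have $\Pi U=\Pi$ and $\|U\|\le1+\varepsilon$. So for small $\varepsilon$ the triple $(\xi',y',h)$ is admissible at level $\alpha$, and a negative cost remains negative. Proposition 3.4 gives $\bar\xi\in\mathcal N$, with the cost of $\xi'$, such that $\psi:=\bar\xi-\eta\in\mathcal S$.

[*Return to $\mathbb R^n$*] Since $0\le\psi\in L^2$, both $\|(\psi-M)_+\|$ and $M\|(\psi-M)_+\|_1$ tend to 0 as $M\to\infty$. For any $\delta>0$, there are thus $M\ge1$ and a test function $0\le\varphi\le M$ with $\|\varphi-\psi\|<\delta$ and $\|\varphi-\psi\|_1<\delta^2/M$.

By Lemma 4.3, w.h.p. there is $z\in N$ with $\|z-\varphi^n-\eta e\|_\infty\le K\delta$ and, for $t>0$,

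$$\operatorname{dist}_\infty(z-tz^2-\eta e,\,S(N))\le3K\delta+K^2\delta^2+t(M+\eta+K\delta)^2 .$$

Choose $\delta$, then $t$, so that this is at most $\eta/(2K)$. Lemma 4.2(ii) shows that $\zeta=tz$ works with $\eta_0=t\eta/2$, and that $\zeta$ is feasible in (12). Finally, w.h.p. $\langle c^n,z\rangle=\mathbb E[c\bar\xi]+O(\delta)$, which proves the last claim for $\delta$ small. □

### 5.2 The two duality gaps

**Theorem 5.2** *Assume (H1)–(H3), and use the notation (5)–(7).*

*(i) Suppose $\rho>0$, or $\rho=0$ and $\alpha\ne\alpha^*$. Then, in probability,*

$$G_{\rm B}/n\to\Gamma_{\rm B}(\alpha),\qquad G_{\rm L}/n\to\Gamma_{\rm L}(\alpha).$$

*Moreover $\Gamma_{\rm B}(\alpha)<\Gamma_{\rm L}(\alpha)$ unless $\Gamma_{\rm L}(\alpha)=0$.*

*(ii) Suppose $\rho=0$. If $\alpha<\alpha_{\rm B}$, then $\Gamma_{\rm B}(\alpha)>0$. If $\alpha>\alpha_{\rm B}$, then w.h.p. $G_{\rm B}=0$ and $p$ is the only solution of (3). The same holds for L and (2), with $\alpha_{\rm L}$. Moreover $\alpha_{\rm B}<\alpha_{\rm L}$ unless $\alpha_{\rm L}=0$.*

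*Proof.* [*Upper bound*] Suppose $t_n\to t$ and $\mathbb P(G_{\rm B}/n\ge t_n)$ does not tend to 0. Take a regular realization on which these events occur, and let $\xi^n$ solve (12). The vectors $\xi^n$ are uniformly bounded, and

$$s^n:=\rho(1-\rho)e+(1-2\rho)\xi^n=(\xi^n)^2+q_\rho(\xi^n)\in(\xi^n)^2+S(N).$$

After extraction, Proposition 4.4 with $\kappa=1$ gives a feasible triple of (5) with value at least $t$. Hence $G_{\rm B}/n\le\Gamma_{\rm B}(\alpha)+\varepsilon$ w.h.p., for each $\varepsilon>0$.

[*Lower bound*] Suppose first $\rho=0$ and $\alpha>\alpha^*$. A feasible triple of (5) with $\xi\ne0$ would give a direction, by appending $\xi$ to the $y_j$. So $\Gamma_{\rm B}(\alpha)=0\le G_{\rm B}$.

In the other cases of (i), take $\zeta$ and $\eta_0$ from Lemma 5.1. Consider a feasible triple of (5), with value $t$. Proposition 3.4 gives $\bar\xi\in\mathcal N$ with the same value and $q_\rho(\bar\xi)\in\mathcal S$. In particular $\bar\xi\in[-\rho,1-\rho]$, an interval on which $q_\rho$ is Lipschitz. Approximate $\bar\xi$ by a test function $\varphi$ with values in this interval, and apply Lemma 4.3 to $\varphi$ and $q_\rho(\varphi)$. For each $\varepsilon>0$, we obtain w.h.p. a vector $z\in N$ with

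$$-\langle c^n,z\rangle\ge t-\varepsilon,\qquad\operatorname{dist}_\infty(q_\rho(z),S(N))\le\varepsilon .$$

For $\lambda\in(0,1)$ and $z'=(1-\lambda)z+\lambda\zeta$, identity (4) gives

$$q_\rho(z')=(1-\lambda)q_\rho(z)+\lambda q_\rho(\zeta)+\lambda(1-\lambda)(z-\zeta)^2 .$$

By Lemma 4.2(ii), $z'$ is feasible in (12) if $\varepsilon\le\lambda\eta_0/K$. Since $\|\zeta\|_\infty\le1$, its value is at least $t-O(\lambda)$. This proves $G_{\rm B}/n\to\Gamma_{\rm B}(\alpha)$. The first step, with $t_n$ increasing slowly to $\Gamma_{\rm B}(\alpha)$, now shows that the supremum in (5) is attained.

[*Zero gap*] Let $\rho=0$. If $\alpha<\alpha_{\rm B}$, Lemma 5.1 and the upper bound give $\Gamma_{\rm B}(\alpha)>0$.

For arbitrary $\alpha$, suppose that, with probability not tending to 0, (12) has a feasible point $\xi^n\ne0$ with $\langle c^n,\xi^n\rangle\le0$. Then $\xi^n=(\xi^n)^2+q_0(\xi^n)\in S(N)$. Rescale it so that $\langle e,\xi^n\rangle=1$. By Kashin's theorem we may assume $\|\xi^n\|\le K$. Proposition 4.4, with $\kappa=0$ and $s^n=\xi^n$, produces a descent direction at level $\alpha$, with $\mathbb E\xi=1$. This is impossible if $\alpha>\alpha_{\rm B}$.

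[*Dualization L*] Repeat these steps and Lemma 5.1, with $S(N)$ and $\mathcal S$ replaced by the nonnegative cones, with $y=0$, and with (b) omitted. Lemmas 4.2(ii) and 4.3(ii) become trivial. From Propositions 3.4 and 4.4 we need only membership in $\mathcal N$, since conditional expectations and limits preserve bounds. By (8), $\alpha^*$ is replaced by $1/2$. Also $\Gamma_{\rm L}(\alpha)=0$ for $\rho=0$ and all $\alpha\ge1/2$, because $g_+$ is unbounded. So no value of $\alpha$ need be excluded for L.

[*Strict inequalities*] If $\Gamma_{\rm B}(\alpha)>0$, apply Lemma 3.5 to an optimal triple of (5). This gives $\Gamma_{\rm L}(\alpha)>\Gamma_{\rm B}(\alpha)$.

If $\alpha_{\rm B}>0$, recall that $G_{\rm B}>0$ w.h.p. for every fixed ratio below $\alpha_{\rm B}$. By a diagonal choice, this remains true for some sequence $m$ with $m/n\to\alpha_{\rm B}$. The zero-gap step then gives a descent direction at level $\alpha_{\rm B}$ itself. Lemma 3.5 with $q(t)=t$ yields $\alpha_{\rm L}>\alpha_{\rm B}$. The cases $\Gamma_{\rm B}(\alpha)=0$ and $\alpha_{\rm B}=0$ are immediate. □

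### 5.3 First example: costs which do not favour the solution

For $\rho=0$, the condition $\mathbb Ec\le0$ means that, to first order in $n$, $p$ costs at least as much as an average 0–1 vector.

**Proposition 5.3** *The number $\alpha^*$ does not depend on $\mu$, and $0.499<\alpha^*<1/2$. If $\mathbb Ec\le0$, then $\alpha_{\rm B}=\alpha^*$ and $\alpha_{\rm L}=1/2$.*

*Proof.* In a direction, replace $c$ by a copy which is a function of a new Gaussian variable. This does not decrease $\|\Pi f\|$, so we get a direction at the same level, independent of $c$. Hence $\alpha^*$ does not depend on $\mu$. The new cost is $\mathbb Ec\,\mathbb E\xi$, so $\alpha_{\rm B}=\alpha^*$ if $\mathbb Ec\le0$. Similarly $g_+$ gives $\alpha_{\rm L}=1/2$, and Theorem 5.2(ii) gives $\alpha^*<1/2$.

For the lower bound, put $g=g_1$ and

$$\xi=\begin{cases}\min\{g,3\}&\text{if }g>0,\\0.006&\text{if }-1/2<g\le0,\\0.0003&\text{if }g\le-1/2.\end{cases}$$

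Take $y_1=\xi/\sqrt3$, the other $y_j$ zero, and $h=\xi-\xi^2/3$. Let $\phi$ and $Q$ be the normal density and upper tail. The range $g>0$ contributes to $\mathbb E[g\xi]$, $\mathbb E\xi^2$ and $\mathbb E\xi$ respectively

$$\tfrac12-Q(3)\approx0.4986501,\qquad\tfrac12+8Q(3)-3\phi(3)\approx0.4975036,$$

$$\phi(0)-\phi(3)+3Q(3)\approx0.3985601 .$$

The other two ranges have probabilities $0.191462$ and $0.308538$, and contribute $0.046877$ and $0.352065$ to $\mathbb E|g|$. All these values are rounded to the last digit shown. Thus

$$\mathbb E[g\xi]>0.498263,\qquad\mathbb E\xi^2<0.497511,\qquad\mathbb Eh<0.234 .$$

The nonconstant Taylor coefficients of $\sqrt{1-t}$ are negative and sum to $-1$. Hence, for all $t\ge0$,

$$\sqrt{(1-t)_+}\ge1-\frac t2-\frac{t^2}8-\frac{t^3}{16}-\frac{5t^4}{128}-\frac{35t^5}{128}.$$

Use this with $t=g/3$. The moments $M_s=\mathbb Eg_+^s$ satisfy $M_{1/2}\approx0.41109$, $M_{3/2}\approx0.43002$ and $M_{s+2}=(s+1)M_s$. We find that $g>0$ contributes more than $0.32187$ to $\mathbb E\sqrt h$. The other ranges contribute more than $0.02015$, so $\mathbb E\sqrt h>0.342$. Both $0.498263^2/0.497511$ and $0.342^2/0.234$ exceed $0.499$. □

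### 5.4 Second example: many constraints

It is suggested in [12, §5.3] that B becomes more efficient as the null space shrinks. For $\rho>0$, our formulas confirm this: the ratio $\Gamma_{\rm B}/\Gamma_{\rm L}$ tends to 0.

**Proposition 5.4** *Fix $\mu$ and $\rho>0$, and let $\delta=1-\alpha\to0$. Then $\Gamma_{\rm B}(\alpha)=O(\delta^{3/4})$, whereas $\Gamma_{\rm L}(\alpha)\ge\kappa\sqrt{\delta/\log(1/\delta)}$ for a constant $\kappa>0$.*

*Proof.* Take a feasible triple of (5) with $\xi\ne0$, and set

$$s=\xi^2+|y|^2+h=\rho(1-\rho)+(1-2\rho)\xi\le1 .$$

For $f=\xi$ or $y_j$, (a) gives $\|f-\Pi f\|\le\sqrt\delta\|f\|$, so $\|f^2-(\Pi f)^2\|_1\le2\sqrt\delta\|f\|^2$. Likewise (b) gives $\|h-(\mathbb E\sqrt h)^2\|_1\le2\sqrt\delta\,\mathbb Eh$.

Put $g=\Pi\xi/\|\Pi\xi\|$, $\tau=\exp(-1/2)$ and $\psi=\tau-\cos g$. Then $|\psi|\le2$, $\mathbb E\psi=0$, $\Pi\psi=0$, and $\mathbb E[\psi(\Pi f)^2]=\tau(\mathbb E[gf])^2$. Therefore

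$$\tau\alpha\|\xi\|^2-4\sqrt\delta\le\mathbb E[\psi s]=(1-2\rho)\mathbb E[\psi(\xi-\Pi\xi)]\le2\sqrt\delta .$$

So $\|\xi\|=O(\delta^{1/4})$, and $|\mathbb E[c\xi]|\le\|c\|\,\|\xi-\Pi\xi\|=O(\delta^{3/4})$.

For L, let $T^2=4\log(1/\delta)$ and let $\bar g$ be $g_1$ clipped to $[-T,T]$, so that $\|g_1-\bar g\|=O(\delta)$. For small $\delta$,

$$\xi=\frac\rho{2T}\Big(\bar g-\frac{\sqrt\delta\,c}{2\|c\|}\Big)$$

satisfies $|\xi|\le\rho$ and $\|\xi-\Pi\xi\|^2\le\delta\|\xi\|^2$. It is thus feasible in (6), with value $\rho\sqrt\delta\|c\|/(4T)$. □

## 6 Conclusions

Under (H1)–(H3), the inequality $\sup\theta_{\rm B}\ge\sup\theta_{\rm L}$ of [12] becomes

$$\sup\theta_{\rm B}-\sup\theta_{\rm L}=n\big(\Gamma_{\rm L}(\alpha)-\Gamma_{\rm B}(\alpha)\big)+o(n)$$

in probability, with a positive coefficient whenever $\Gamma_{\rm L}(\alpha)>0$. The only case left out is $\rho=0$, $\alpha=\alpha^*$.

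The two examples show that the benefit varies widely. With many constraints and a fractional $p$, the quantity $\Gamma_{\rm B}$ is negligible compared with $\Gamma_{\rm L}$. With a planted solution which the costs do not favour, B lowers the critical number of equations by a positive multiple of $n$, but by less than $n/1000$.

Problems (5) and (7) are infinite-dimensional, and we have no closed form for $\alpha^*$. We do not know whether finitely many $y_j$ suffice. Our proof also uses the rotational invariance of the null space, so the case of independent integer coefficients remains open.
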